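# Exact steady-state phase diagram of stochastic integrate-and-fire networks with threshold power-law intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of activity levels that a neural population can sustain is usually read off a rate equation that neglects spiking fluctuations. We determine this number exactly for a homogeneous network of stochastic leaky integrate-and-fire neurons, in the limit of $N\to\infty$ neurons with weights of order $1/N$. The intensity is a threshold power law of any exponent $\alpha>0$, and the reset lies at or below threshold. We prove that the exact transfer function has exactly one inflection point above threshold if $\alpha>1$, and is concave there if $\alpha\le1$. The network therefore has at most three steady states, and for $\alpha>1$ the parameters with three states form a single wedge with one cusp. The middle state is always unstable. Two linearly stable active states coexist for some input and coupling if and only if $\alpha>1$. These conclusions do not follow from the deterministic mean-field count: for a rectified exponential intensity, we show that the network can have five steady states although its mean-field equation never has more than three.

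## I. Introduction

Cortical populations dwell in distinct levels of activity and switch abruptly between them [1]. Models account for these levels as coexisting steady states of one recurrent population or of several clusters [2,3]. How many levels are available depends on the shape of the transfer function, which maps a neuron's input to its firing rate. Classical rate models postulate that this function is sigmoidal [4]. In a spiking network the shape has to be derived from the leak, the reset and the spike nonlinearity.

Paliwal, Ocker and Brinkman [5] studied this question for stochastic leaky integrate-and-fire (sLIF) neurons, extending Ocker's treatment of the threshold-linear case [6]. Their fits to cortical neurons gave threshold power laws with exponents of about 2–4 and dimensionless thresholds of about 1–15. They found that superlinear power laws allow a low-rate and a high-rate state to coexist, and never give more than two stable steady states. That count was obtained in a deterministic mean-field approximation, which does not become exact as $N\to\infty$. The exact renewal equation was solved numerically at selected parameters.

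Rigorous results on multistability for superlinear powers have concerned a threshold equal to the reset. With no external input, Robert and Touboul [7] showed that strong coupling gives at least two active steady states. Cormier [8] proved their bistability conjecture for the quadratic intensity. With a small positive input, Cormier, Tanré and Veltz [9] observed three active states numerically, again in the quadratic case. We know of no earlier upper bound on the number of exact states that covers superthreshold input, where low-rate and high-rate states coexist.

Here we obtain the exact count for every exponent, input and coupling, and every threshold at or above the reset. We use the Schwarzian derivative, a classical tool for limiting the number of fixed points of a map [10]. The Schwarzian of this transfer function is not everywhere negative, so the classical argument does not apply. We prove that it is negative at every inflection point, by decomposing the interspike interval into its quantiles.

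Section II A defines the model, and Section II B gives the phase diagram. Sections II C and II D treat stability and networks with several populations. Section II E shows that fluctuations can create additional states. The longer proofs are in the appendices.

## II. Results

### A. Network model and renewal equation

We use the dimensionless model of [5]. Neuron $i$ spikes with intensity $\phi(V_i)$ and is then reset to $0$. Between its spikes,

$$\dot V_i=-V_i+\mathcal E+\frac JN\sum_{j}\dot n_j(t),\tag{1}$$

where $\dot n_j$ is the spike train of neuron $j$. Except in Section II E,

$$\phi(V)=\lfloor V-\theta\rfloor_+^{\alpha},\qquad \alpha>0,\quad\theta\ge0 .$$

In a steady state of the infinite network, each neuron receives a constant net input $C$ and fires as a renewal process [5–7,9]. At time $a$ after a spike, its voltage and survival probability are

$$V_a=C(1-e^{-a}),\qquad S(a)=\exp\Big(-\int_0^a\phi(V_b)\,db\Big).$$

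The exact transfer function is

$$F(C)=\frac1{T(C)},\qquad T(C)=\tau_0+\int_0^\infty S(a)\,da,\tag{2}$$

with $F=0$ for $C\le\theta$. We have allowed an absolute refractory period $\tau_0\ge0$, which is zero in Eq. (1). A *steady state* is a solution of

$$C=\mathcal E+JF(C).\tag{3}$$

It is *active* if $C>\theta$ and *quiescent* otherwise. The deterministic mean-field approximation instead uses the fixed points of

$$\dot V=-V+\mathcal E+(J-V)\phi(V).\tag{4}$$

### B. Homogeneous networks

**Theorem 1.** *Let $\theta\ge0$ and $\tau_0\ge0$.*

1. *If $0<\alpha\le1$, then $F''<0$ on $(\theta,\infty)$.*
2. *If $\alpha>1$, there is a $C_*>\theta$ such that $F''>0$ on $(\theta,C_*)$ and $F''<0$ on $(C_*,\infty)$. Moreover, $F'''(C_*)<0$.*

The proof occupies Appendices A–C. The theorem determines the whole steady-state phase diagram.

**Corollary 2.** *Equation (3) has at most three solutions for all real $\mathcal E$ and $J$.*

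*For $\alpha>1$, put $J_c=1/F'(C_*)$. If $J\le J_c$, there is exactly one steady state. If $J>J_c$, the equation $JF'(C)=1$ has two roots $C_-<C_+$. There are then three steady states precisely when*

$$C_+-JF(C_+)<\mathcal E<C_--JF(C_-),\tag{5}$$

*two at either endpoint, and one otherwise. The upper endpoint exceeds $\theta$. The lowest of the three states is active if and only if $\mathcal E>\theta$.*

*For $\alpha\le1$ and $\mathcal E>\theta$, there is exactly one steady state.*

*For every $\alpha$, when there are three states the middle one satisfies $JF'(C)>1$.*

*Proof.* The function $F$ is nondecreasing, with $F(C)\le\phi(C)$ and $F(C)=o(C)$ at infinity (Appendix A).

For $\alpha>1$, Theorem 1 then shows that $F'$ is continuous and vanishes on $(-\infty,\theta]$. It increases strictly to $1/J_c$ and then decreases strictly to $0$. Hence $C-JF(C)$ is an increasing bijection of $\mathbb R$ if $J\le J_c$. If $J>J_c$, it increases up to $C_->\theta$, decreases up to $C_+$, and then increases to infinity. This gives the stated count.

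For $\alpha\le1$, the case $J\le0$ is immediate. If $J>0$, then $C-JF(C)$ equals $C$ below $\theta$, is strictly convex above $\theta$, and tends to infinity. The remaining claims follow. ∎

The two boundaries in Eq. (5) have slopes $d\mathcal E/dJ=-F(C_\pm)$ and meet only at the cusp $J=J_c$. The qualitative picture proposed in [5] is thus exact for every superlinear exponent.

The location of the cusp can be very different from its mean-field value. For $\theta=1$, the mean-field critical coupling tends to $2$ as $\alpha\to\infty$ [5], whereas the exact one tends to $0$. To see this, take $\tau_0=0$ and $0<\eta<1$. As $\alpha\to\infty$, Eq. (2) gives $F(2-\eta)\to0$ and $F(2+\eta)\to1/\ln(1+2/\eta)$. Therefore $\limsup J_c\le2\eta\ln(1+2/\eta)$, which vanishes as $\eta\to0$.

### C. Stability of the steady states

In the rest of Section II we take $\tau_0=0$. We linearize about an active state in the standard way [11]. A rate perturbation $e^{\lambda t}$ shifts the voltage of a neuron of age $b$ by $Je^{\lambda t}(1-e^{-(1+\lambda)b})/(1+\lambda)$. Conservation of the number of neurons then requires $\Delta(\lambda)=0$, where

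$$\Delta(\lambda)=\hat S_0(\lambda)-JF(C)\int_0^\infty\phi'(V_b)\,\frac{1-e^{-(1+\lambda)b}}{1+\lambda}\,S(b)\,\hat S_b(\lambda)\,db,\tag{6}$$

$$\hat S_b(\lambda)=\int_0^\infty e^{-\lambda t}\,\frac{S(b+t)}{S(b)}\,dt .$$

We call the state *linearly stable* if $\Delta$ has no zero with $\operatorname{Re}\lambda\ge0$, and *unstable* if it has a zero with $\operatorname{Re}\lambda>0$.

**Theorem 3.** *An active state with $JF'(C)>1$ is unstable. In particular, the middle of three states is unstable.*

*If $\alpha\le1$, at most one active state is linearly stable.*

*If $\alpha>1$, then for every sufficiently large $J$ there is an $\eta>0$ such that, for $\theta<\mathcal E<\theta+\eta$, the network has exactly two linearly stable active states.*

The proof is in Appendix D.

### D. Excitatory-inhibitory and clustered networks

In the excitatory-inhibitory network of [5], both populations receive the same external input, with excitatory coupling $J$ and inhibitory coupling $-gJ$. Their net inputs coincide, so Corollary 2 applies with $J(1-g)$ in place of $J$.

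Theorem 1 also constrains clustered networks. Take any number of identical clusters with a common input $\mathcal E$. Let the coupling be $J_{\rm in}$ within a cluster and $J_{\rm out}$, of either sign, between any two clusters.

**Corollary 4.** *In a steady state of this network, the clusters fire at no more than three distinct rates. If three rates occur and at least two clusters have the intermediate one, the state is unstable.*

*Proof.* Every cluster input $C_\mu$ solves Eq. (3) with $J=J_{\rm in}-J_{\rm out}$ and the common effective input $\mathcal E+J_{\rm out}\sum_\nu F(C_\nu)$. Corollary 2 gives the first claim. Opposite perturbations of two intermediate clusters leave this effective input unchanged, so they obey Eq. (6). Theorem 3 then supplies a growing mode. ∎

### E. Impact of fluctuations on the number of states

The mean-field count does not bound the exact count for general intensities, even convex ones.

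**Proposition 5.** *Let $\phi(V)=\frac17\lfloor e^{V-1}-1\rfloor_+$. Equation (4) has at most three fixed points for every $(\mathcal E,J)$. Equation (3) has at least five solutions on a nonempty open set of $(\mathcal E,J)$.*

*Proof.* Fixed points of Eq. (4) satisfy $V-J=(\mathcal E-J)/(1+\phi(V))$. There is one if $\mathcal E=J$. The function $1/(1+\phi)$ is constant up to $V=1$, has a concave corner there, and is then strictly concave followed by strictly convex. A line of nonzero slope meets it at most three times.

For the exact equation, put $x=C-1>0$ and $h=\phi(C)$. The neuron reaches threshold after a time $L=\ln(1+1/x)$. Since $\int\phi(V_a)S(a)\,da=1$,

$$T-L-\frac1h=\int_L^\infty\Big(1-\frac{\phi(V_a)}h\Big)S(a)\,da\ \in\ [0,\,1+x].$$

The upper bound uses $\phi(C)-\phi(V)\le\phi'(C)(C-V)$.

It follows that $xT\to7$ as $x\to0$, and that $xT\ge7+x(L-7/2)>7$ for all small $x$. At $x=1$ we have $xT\le\ln2+7/(e-1)+2<7$. Finally, $V_a\le Ca$ gives $T\ge e^{-1}(\ln C)/C$, so $xT\to\infty$ as $x\to\infty$.

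Choose $J$ slightly larger than $7$. Then $JF-x$ has signs $+,-,+,-$ at four increasing positive values of $x$. For $\mathcal E$ slightly below $1$, the function $\mathcal E+JF(C)-C$ has the same signs there and is negative at $C=1$. This gives four active states in addition to the quiescent state $C=\mathcal E$. All these inequalities are strict, so they hold on an open set. ∎

## III. Discussion

For threshold power-law intensities, we have derived from the single-neuron dynamics the sigmoidal shape that rate models assume. It occurs exactly when the intensity is superlinear, and it gives a single wedge with three steady states. Proposition 5 shows that this depends on the intensity in a way that the deterministic approximation does not detect.

Three questions remain outside our results. First, the proof uses the scaling symmetry of the power law and does not cover the pure exponential intensity also studied in [5]. Second, we count steady states rather than all attractors. Asynchronous states can lose stability to oscillations [9,12], and we do not claim that both outer states are stable throughout the wedge. Our stability statements are linear; see [8] for the passage to nonlinear stability under additional hypotheses. Third, we do not estimate switching times in finite networks, which have been studied for a related model in [13].

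## Appendix A: Decomposition of the mean interspike interval

Put

$$x=C-\theta>0,\qquad\epsilon=1/\alpha,\qquad M=1+\epsilon,\qquad k=\epsilon/M .$$

The voltage reaches threshold after a time

$$L=\ln(1+\theta/x)=\int_0^\theta\frac{dv}{x+v}.$$

A time $s$ later, the intensity is $x^\alpha w^\alpha$, where $w=1-e^{-s}$. Let $y(s)=\int_0^sw^\alpha$, and let $Y$ be a unit exponential random variable. Then

$$T=\tau_0+L+G,\qquad G=\mathbb E\,\sigma,\qquad x^\alpha y(\sigma)=Y.\tag{A1}$$

Clearly $T$ decreases with $x$. The bounds $y(s)\le s$ and $y(s)\le s^{\alpha+1}$ give $F\le x^\alpha$ and $F=O(x^{\alpha/(\alpha+1)})$.

**Jets.** Let $D=-\epsilon x\,\partial_x$. The *jet* of a function $f(x)$ is $\mathbf f=(f_0,f_1,f_2,f_3)$, where $f_i=D^if$. For a vector $\mathbf t$ with $t_1>0$ and $t_2+\epsilon t_1>0$, define

$$m=\frac{t_2}{t_1}+\epsilon,\qquad Q=t_0-\frac{2t_1}m,\qquad \Sigma=\frac{2t_3}{t_1}-\frac{3t_2^2}{t_1^2}+\epsilon^2,\qquad W=M^2Q-t_1\Sigma .$$

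Differentiating $F=1/T$ gives

$$F''=-\frac{\alpha^2T_1\,m(\mathbf T)}{x^2T^3}\,Q(\mathbf T),\qquad \frac{F'''}{F'}-\frac32\Big(\frac{F''}{F'}\Big)^2=\frac{\alpha^2}{2x^2}\,\Sigma(\mathbf T).\tag{A2}$$

By Cauchy–Schwarz, $Q=t_0-2t_1^2/(t_2+\epsilon t_1)$ is superadditive. Expanding $W$ separates it into a linear part and a remainder:

$$W=\Lambda+t_1\psi(m),\qquad\Lambda(\mathbf t)=M^2(t_0-t_1)-6t_1+8t_2-2t_3,\tag{A3}$$

$$\psi(m)=(M-m)\,j(m),\qquad j(m)=(M-m)(3-2/m).$$

By Eq. (A1), $\mathbf T=(\tau_0,0,0,0)+\int\mathbf t\,d\nu$ for a positive measure $\nu$ on two kinds of components.

**Charging components.** These are the jets of $1/(x+v)$, with measure $dv$ on $[0,\theta]$. They satisfy

$$Q=\Sigma=W=0,\qquad m=\frac{2\epsilon x}{x+v}\le2\epsilon,\qquad t_1\,dv=\tfrac12|dm|.\tag{A4}$$

**Quantile components.** These are the jets of $\sigma$ at fixed $Y$, weighted by the law of $Y$. Define

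$$r(s)=\frac{y}{w^\alpha}=\sum_{i\ge1}\frac{w^i}{\alpha+i},\qquad \kappa(s)=r'(s)=\sum_{i\ge0}\frac{\alpha\,w^i}{(\alpha+i)(\alpha+i+1)} .$$

In Appendices A–C, a dot denotes $r\,d/ds$. Then $Df(\sigma)=\dot f(\sigma)$. All functions of $s$ that we average grow at most polynomially, so $D$ commutes with $\mathbb E$. Put

$$\delta=1-\kappa,\qquad\xi=1-M\delta,\qquad\omega=r-\xi,\qquad u=s-r .$$

From $\delta=\alpha r(1-w)/w$ we obtain

$$\dot r=r\kappa,\qquad\dot\kappa=\delta\omega,\qquad\dot\xi=(1-\xi)\omega,\qquad\dot u=r\delta.\tag{A5}$$

The series shows that $\kappa$ increases from $k$ to $1$ with positive derivative. Hence $\omega>0$ and $0<\xi<\kappa<1$.

The quantile component is $\mathbf s=(s,\,r,\,r\kappa,\,r(\kappa^2+\delta\omega))$, evaluated at $s=\sigma$. For this jet,

$$m=M-\delta,\qquad\Sigma=2\delta\omega-\kappa^2+\epsilon^2,\qquad\dot Q=r\Sigma/m^2.\tag{A6}$$

The quantities $r$, $u$, $Q$, $W$ and $\Lambda$ all vanish at $s=0$.

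## Appendix B: Inequalities for a single quantile

Write $B=1-\xi+\xi^2$ and $n=\xi+\epsilon=M\kappa$.

**Lemma B1.** *For all $s>0$,*

$$\kappa(\xi+\xi^3)\le\omega\le\kappa r,\qquad r\delta\le Mu/4 .$$

*Proof.* A function that tends to $0$ as $s\to0$, and has positive derivative wherever it is negative, is nonnegative. We use this twice.

Let $q=\omega/\xi$ and $q_0=\kappa(1+\xi^2)$. Both tend to $k$ as $s\to0$, since $r\sim w/(\alpha+1)$ and $\xi\sim w/(\alpha+2)$. By Eq. (A5),

$$\frac{\dot q}{\omega}=\Big(1+\frac1q\Big)\frac{\kappa-(1-\xi)q}{\xi},\qquad \frac{\dot q_0}{\omega}=\delta(1+\xi^2)+2\kappa\xi(1-\xi).$$

Where $q\le q_0$, the first expression is at least $(1+1/q_0)\kappa B$. Using $\kappa\ge\xi$, we find there that

$$\begin{aligned}(1+\xi^2)\frac{\dot q-\dot q_0}{\omega}&\ge\kappa(1+\xi^2)(2-3\xi+4\xi^2)-\xi-\xi^2-\xi^4\\&\ge\xi\,[(1-\xi)^4+3\xi^4]>0 .\end{aligned}$$

Hence $q\ge q_0$.

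Next, $\kappa r-\omega=\xi-r\delta$ has dot derivative $\delta[(M+r)\omega-\kappa r]$. This is positive wherever $\omega\ge\kappa r$, so $\omega\le\kappa r$.

Finally, $d(r\delta)/du=\kappa-\omega\le\kappa(1-\xi)=M\kappa\delta\le M/4$. ∎

**Lemma B2.** *If $0<\epsilon\le3/8$, then $W(\mathbf s)>\frac43\epsilon^2r\delta$ for all $s>0$.*

*Proof.* Put $\Omega=\omega^2+(1-\xi)\omega-\kappa\xi$ and $\Gamma=1+(M+m)/m^2$. Equations (A5) and (A6) give $\dot\Sigma=-2\delta\Omega$ and

$$\frac d{du}\Big(W-\tfrac43\epsilon^2r\delta\Big)=\Gamma\Sigma+2\Omega-\tfrac43\epsilon^2(\kappa-\omega).$$

The right side increases with $\omega$. We insert the lower bound of Lemma B1, multiply by $M^2$, and drop the positive term $\Gamma\epsilon^4$. It remains to show that

$$H=\Gamma\xi^2X+2n\xi^2Z-\tfrac43\epsilon^2Mn(1-\xi-\xi^3)>0,$$

where

$$X=1-2nB+2\epsilon^3/\xi^2,\qquad Z=n(1+\xi^2)^2-MB .$$

With $z=\xi-\frac12$, we have the identities

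$$\xi^2X=\tfrac n2(2\epsilon-\xi)^2-2\xi^2z(1+nz),$$

$$Z=\tfrac1{32}+\tfrac{45}{16}z+\tfrac{13}4z^2+\tfrac92z^3+\tfrac52z^4+z^5+\epsilon(\xi+\xi^2+\xi^4).$$

*Case 1: $z\le0$.* Here $n\le\frac78-|z|$, so $1/n-|z|\ge\frac87$ and $X\ge0$. Also $\delta\ge\frac4{11}$ and $m\le\frac{89}{88}$, so $\Gamma=1+2/m+\delta/m^2\ge\frac{13}4$. Finally, $Z\ge\frac1{32}-\frac{45}{16}|z|+\epsilon\xi$. These bounds give

$$H/n\ge(4.66+1.8\xi)\,\epsilon^2-(6.5-2\xi^2)\,\epsilon\xi+(2.58-1.8\xi)\,\xi^2 .$$

This quadratic form is positive definite, because for $\xi\le\frac12$

$$4(4.66+1.8\xi)(2.58-1.8\xi)-(6.5-2\xi^2)^2\ge5.8-15\xi+12\xi^2>0 .$$

*Case 2: $z\ge0$ and $X\ge0$.* Now $1-\xi-\xi^3\le\frac38$ and $Z>\frac{13}{16}\epsilon>\epsilon^2M$. Hence $H/(n\xi^2)\ge2Z-2\epsilon^2M>0$.

*Case 3: $z\ge0$ and $X<0$.* Since $n\le m$, we have $n\Gamma\le1+n+M/m$. The function $n+M/m$ is convex in $\xi$. It equals $2+\epsilon$ at $\xi=1$, and is at most $\frac32+\epsilon+(1+4\epsilon)^{-1}\le\frac52$ at $\xi=\frac12$. Therefore $n\Gamma\le\frac72$. Together with $n/\xi\le1+2\epsilon$, this yields

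$$nH/\xi^2\ge\tfrac72X+2n^2Z-\tfrac12\epsilon^2M(1+2\epsilon)^2 .$$

The subtracted term is at most $\frac12\epsilon^2+4.3\epsilon^3$. Since $\xi^{-2}\ge4-16z+20z^2$ for $0\le z\le\frac12$,

$$X\ge\tfrac14-\tfrac32\epsilon-\tfrac32z-(1+2\epsilon)z^2-2z^3+2\epsilon^3(4-16z+20z^2).$$

The polynomial $2n^2Z$ has nonnegative coefficients in $(z,\epsilon)$. Truncating it gives

$$\begin{aligned}2n^2Z\ge{}&\Big(\tfrac1{64}+\tfrac{15}{32}\epsilon+\tfrac{27}{16}\epsilon^2+\tfrac{13}8\epsilon^3\Big)+\Big(\tfrac{47}{32}+\tfrac{69}8\epsilon+\tfrac{111}8\epsilon^2+5\epsilon^3\Big)z\\&+\Big(\tfrac{117}{16}+\tfrac{205}8\epsilon+\tfrac{43}2\epsilon^2+5\epsilon^3\Big)z^2+14z^3 .\end{aligned}$$

Using $7z^3\ge1.4z^2-0.07z$, we obtain $nH/\xi^2\ge p_0-p_1z+p_2z^2$, where

$$\begin{aligned}p_0&=0.89-4.79\epsilon+1.18\epsilon^2+25.3\epsilon^3,\\p_1&=3.86-8.6\epsilon-13.8\epsilon^2+107\epsilon^3,\\p_2&=5.2+18.6\epsilon+21.5\epsilon^2+145\epsilon^3 .\end{aligned}$$

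In $p_0-p_1z+p_2z^2$, the coefficients of $\epsilon^2$ and $\epsilon^3$ are positive for all $z\ge0$. We may therefore replace these two powers by piecewise linear lower bounds $e_2$ and $e_3$, with the following nodes.

| $\epsilon$ | $e_2$ | $e_3$ | $p_0$ | $p_1$ | $p_2$ |
|---|---|---|---|---|---|
| 0 | −0.01 | −0.002 | 0.8276 | 3.784 | 4.695 |
| 0.15 | 0.02 | 0.002 | 0.2457 | 2.508 | 8.71 |
| 0.25 | 0.06 | 0.014 | 0.1175 | 2.38 | 13.17 |
| 0.375 | 0.13 | 0.04 | 0.25915 | 3.121 | 20.77 |

These are lower bounds because the three segments lie on or below the tangents to $\epsilon^2$ and $\epsilon^3$ at $0.1$, $0.2$ and $0.28$, respectively. After the replacement the expression is piecewise affine in $\epsilon$, so it suffices to check the nodes. The tabulated values are exact, and each row satisfies $p_1^2<4p_0p_2$. ∎

**Lemma B3.** *If $3/8\le\epsilon<1$, then for all $s>0$*

$$\Lambda(\mathbf s)\ge\tfrac14M(3\epsilon-1)\,u,\qquad W(\mathbf s)>0 .$$

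*Proof.* We have $\Lambda(\mathbf s)=M^2u-2r\delta(2+\delta+\omega)$, and hence

$$\frac{d\Lambda}{du}=M^2-2\kappa(3-\epsilon\delta)+(10+2\epsilon)\delta\omega+2\omega^2 .$$

Inserting $\omega\ge\kappa(\xi+\xi^3)$ gives $M^2\,d\Lambda/du\ge M^4-\Theta$, where

$$\begin{aligned}\Theta={}&6\epsilon+4\epsilon^2+(1-\epsilon)(6\xi-10\xi^2+10\xi^3-12\xi^4+10\xi^5-4\xi^6)\\&-\epsilon\xi^3\big[2+2\epsilon+(4+2\epsilon)\xi-4\xi^2+(4+2\epsilon)\xi^3\big]-4\epsilon\xi^7-2\xi^8 .\end{aligned}$$

The square bracket is at least its value at $\epsilon=\frac38$, which is positive. Also $\epsilon\ge\frac35(1-\epsilon)$. Thus

$$\Theta\le6\epsilon+4\epsilon^2+(1-\epsilon)\big[6\xi-(10-P(\xi))\xi^2\big],$$

$$P(\xi)=8.35\xi-14.85\xi^2+12.4\xi^3-6.85\xi^4 .$$

The polynomial $P$ is concave, with $P(0.45)<1.6$ and $0<P'(0.45)<0.03$. Hence $P\le\frac53$ on $[0,1]$, and $\Theta\le6\epsilon+4\epsilon^2+1.08(1-\epsilon)$. It follows that

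$$M^2\Big(\frac{d\Lambda}{du}-\frac{M(3\epsilon-1)}4\Big)\ge0.17-0.92\epsilon+\tfrac12\epsilon^2+2\epsilon^3+\tfrac14\epsilon^4 .$$

The right side exceeds $0.005$ at $\epsilon=\frac38$ and increases thereafter. This proves the first claim.

For the second, $m\ge k+\epsilon\ge\frac{57}{88}$. Also $\delta\le1/M$, so Lemma B1 gives $r\delta^2\le u/4$. By Eq. (A3),

$$W=\Lambda+r\delta^2(3-2/m)\ge\Big(\tfrac{11}{256}-\tfrac5{228}\Big)u>0 .\qquad∎$$

## Appendix C: Shape of the transfer function

We now prove Theorem 1.

If $\alpha\le1$, then $\epsilon\ge1>\kappa$. Equation (A6) gives $\Sigma(\mathbf s)>0$ and hence $Q(\mathbf s)>0$. Superadditivity yields $Q(\mathbf T)>0$, so $F''<0$ by Eq. (A2).

Let $\alpha>1$. Since $F>0$ is $o(x)$ both at $0$ and at infinity, it is neither convex nor concave on $x>0$. It therefore suffices to show that $F'''<0$ at every zero of $F''$, because this allows at most one zero. By Eq. (A2), we must prove

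$$Q(\mathbf T)=0\quad\Longrightarrow\quad W(\mathbf T)=-T_1\Sigma(\mathbf T)>0 .$$

Assume $Q(\mathbf T)=0$, and write $\bar m=m(\mathbf T)$. This is the mean of $m$ with weights $t_1\,d\nu$, and every component has $m\le M$. Equation (A3) gives

$$W(\mathbf T)=M^2\tau_0+\int\big\{W(\mathbf t)+t_1[\psi(\bar m)-\psi(m)]\big\}\,d\nu.\tag{C1}$$

Define

$$m_*=\sqrt{2M/3},\qquad m_0=\epsilon+\sqrt{(2+\epsilon^2)/3}.$$

The function $j$ has maximum $j_*=3M+2-2\sqrt{6M}$ at $m_*$, and $j_*-j(m)=3(m-m_*)^2/m$. We distinguish four cases, which together cover all possibilities.

**Case 1: $\bar m\le m_*$.** For every component,

$$\psi(\bar m)+\psi'(\bar m)(m-\bar m)-\psi(m)=(m-\bar m)^2\Big(\frac{2M^2}{m\bar m^2}-3\Big)\ge0 .$$

The term linear in $m-\bar m$ integrates to zero. Equation (C1), Eq. (A4), and Lemmas B2 and B3 then give $W(\mathbf T)>0$.

**Case 2: $\bar m\ge m_0$.** Integration by parts against the exponential density gives $\mathbb E\dot f=\mathbb E[(Y-1)f]$. Therefore

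$$G_1-G_3=\mathbb E[\dot u+\ddot u]=\mathbb E[Y\dot u]>0 .$$

With $\beta=\theta/(x+\theta)$, we also have

$$L_3=\epsilon^3\beta(1-\beta)(1-2\beta)\le\epsilon\beta=L_1 .$$

Thus $T_3<T_1$, and $\Sigma(\mathbf T)<2+\epsilon^2-3(\bar m-\epsilon)^2\le0$.

**Case 3: $m_*<\bar m<m_0$ and $\epsilon\le3/8$.** Since $\int t_1(M-m)\,d\nu=T_1(M-\bar m)$, Eq. (C1) implies

$$W(\mathbf T)\ge\int\big\{W(\mathbf t)-t_1(M-m)[j(m)-j(\bar m)]\big\}\,d\nu.\tag{C2}$$

We have

$$m_0-m_*=\epsilon\Big[1-\frac{2-\epsilon}{\sqrt{6+3\epsilon^2}+\sqrt{6+6\epsilon}}\Big]\le\frac{3\epsilon M}{5+2\epsilon}.$$

Moreover, $m_0\ge0.81+\epsilon$ and $81M^2\le4(0.81+\epsilon)(5+2\epsilon)^2$. Hence

$$j(m)-j(\bar m)\le j_*-j(m_0)=\frac{3(m_0-m_*)^2}{m_0}\le\tfrac43\epsilon^2 .$$

By Lemma B2, each quantile component contributes positively to Eq. (C2).

A charging component has $m\le2\epsilon\le\frac34<\bar m$. Since $m_0<\frac{11}9\le M/(3\epsilon)$, it also has $m\bar m\le2M/3$. Therefore

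$$j(m)-j(\bar m)=(m-\bar m)\Big(\frac{2M}{m\bar m}-3\Big)\le0,$$

and its contribution is nonnegative. Thus $W(\mathbf T)>0$.

**Case 4: $\bar m>m_*$ and $\epsilon\ge3/8$.** Here $\bar m>\frac23$, so $W(\mathbf T)\ge\Lambda(\mathbf T)$ by Eq. (A3). Since $\psi\le0$ below $\frac23$, Eq. (A4) gives

$$\Lambda(\mathbf L)\ge-\frac{j_*}2\int_{2/3}^{2\epsilon}(M-m)\,dm=-\tfrac29j_*(3\epsilon-1)>-\tfrac14\epsilon(3\epsilon-1).$$

The last step uses $j_*<\frac98\epsilon$. This holds at $\epsilon=\frac38$ and $\epsilon=1$, and hence between them by convexity. Put $U=\mathbb E\,u=G_0-G_1$. Lemma B3 now yields

$$W(\mathbf T)>\tfrac14M(3\epsilon-1)(U-k).$$

It remains to prove $U\ge k$.

Superadditivity gives $Q(\mathbf G)\le Q(\mathbf T)=0$, that is, $G_0(G_2+\epsilon G_1)\le2G_1^2$. Since $\kappa$ increases, $r\le s\kappa$, and Cauchy–Schwarz gives $G_1^2\le G_0G_2$. Hence $\epsilon G_0\le G_1$, or

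$$U\le(\alpha-1)G_1.\tag{C3}$$

Next, $du/dr=\delta/\kappa$ equals $\alpha$ at $r=0$. By Lemma B1,

$$\frac d{dr}\ln\frac\delta\kappa=-\frac\omega{r\kappa^2}\ge-\frac1k .$$

Integrating twice gives $u\ge\alpha k(1-e^{-r/k})$.

To average this bound we use a standard comparison from reliability theory [14]. The ratio $r/Y=(xw)^{-\alpha}$ decreases with $Y$, and $\mathbb E\,r=G_1$. So $G_1Y-r$ has mean zero and changes sign once, from negative to positive. For the convex function $f(r)=e^{-r/k}$, the derivative $f'(r)$ increases with $Y$, and therefore

$$\mathbb Ef(G_1Y)-\mathbb Ef(r)\ge\mathbb E\big[f'(r)(G_1Y-r)\big]\ge0 .$$

Consequently $U\ge\alpha kG_1/(k+G_1)$. Combining this with Eq. (C3),

$$\frac1U\le\frac\epsilon{G_1}+\frac\epsilon k\le\frac{1-\epsilon}U+\frac\epsilon k .$$

Thus $U\ge k$, which completes the proof of Theorem 1. ∎

## Appendix D: Linear stability

We prove Theorem 3.

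**Instability.** Equation (6) gives $\Delta(0)=T(1-JF')$, and $\lambda\Delta(\lambda)\to1$ as $\lambda\to+\infty$. If $JF'>1$, there is therefore a positive real zero. If $\alpha\le1$ and there are two active states, strict concavity gives $JF'>1$ at the lower one.

Now let $\alpha>1$, and write $h(a)=\phi(V_a)$.

**The high state.** As $J\to\infty$, the largest solution $C$ of Eq. (3) tends to infinity, uniformly for $\mathcal E\in[\theta,\theta+1]$. In Eq. (6), substitute $\phi'(V_b)=e^bh'(b)/C$ and write the fraction as $\int_0^be^{-(1+\lambda)(b-a)}da$. Exchanging integrals shows that $\Delta$ is the Laplace transform of

$$K(t)=S(t)-\rho\int_0^\infty e^aS(a+t)\,[h(a+t)-h(a)]\,da,\qquad\rho=1-\mathcal E/C .$$

In particular, $K(0)=1$. Once $\phi(C)>1$, integration by parts gives

$$K(t)=(1-\rho)S(t)+\rho\int_0^\infty e^aS(a+t)\,[h(a)-1]\,da .$$

Measure time in units of $C^{-\alpha/(\alpha+1)}$. The rescaled intensity converges to $a^\alpha$. It is at most $a^\alpha$, and for large $C$ it is at least $1$ on $a\ge2$. By dominated convergence, the rescaled $K$ and its derivative converge in $L^1$ to $K_\infty$ and $K_\infty'$, where

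$$K_\infty(t)=\int_0^\infty a^\alpha\exp\Big(-\frac{(a+t)^{\alpha+1}}{\alpha+1}\Big)da .$$

This is the kernel of the network without leak, whose stability is known [8]. To verify it directly, note that $\hat K_\infty(0)>0$. For $\lambda\ne0$ with $\operatorname{Re}\lambda\ge0$,

$$\operatorname{Re}\big[\lambda\hat K_\infty(\lambda)\big]=\int_0^\infty|K_\infty'(t)|\,\big(1-\operatorname{Re}e^{-\lambda t}\big)\,dt>0 .$$

Also $(1+\lambda)\hat K_\infty\to1$ as $|\lambda|\to\infty$, so this function is bounded away from zero on the closed right half-plane. The rescaled $(1+\lambda)\hat K$ converges to it uniformly there. The high state is therefore linearly stable for all large $J$ and all $\mathcal E\in[\theta,\theta+1]$.

**The low state.** Fix such a $J$ and let $\mathcal E\downarrow\theta$. The smallest solution $C$ is active and tends to $\theta$. Put $\chi=\phi(C)T-1$. Since $\int hS=1$,

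$$0\le\chi\le x^\alpha\Big[L+\int_0^\infty(1-w^\alpha)\,ds\Big]\longrightarrow0 .$$

For $\operatorname{Re}\lambda\ge0$,

$$(\lambda+\phi(C))\,\hat S_b(\lambda)=1+\int_0^\infty e^{-\lambda t}\,[\phi(C)-h(b+t)]\,\frac{S(b+t)}{S(b)}\,dt .$$

Because $h$ is nondecreasing, the integral has modulus at most $\phi(C)\hat S_b(0)-1\le\chi$. For $\chi<1$, it follows that $\hat S_0\ne0$ and $|\hat S_b/\hat S_0|\le(1+\chi)/(1-\chi)$. Equation (6) then gives

$$\Big|\frac{\Delta(\lambda)}{\hat S_0(\lambda)}-1\Big|\le J\phi'(C)\,\frac{1+\chi}{1-\chi}\longrightarrow0 .$$

The low state is thus linearly stable for $\mathcal E$ sufficiently close to $\theta$. By Corollary 2, the only other state is the unstable middle one. ∎
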